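\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\MI}{\mathsf I}
\newcommand{\Ent}{\mathsf H}

\begin{document}

\begin{center}
{\bf\Large The capacity of graphical channels under optimal encoding}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
In a graphical channel, $n$ binary node labels are encoded by $m$ edges, each computing a function of at most $d$ labels, and the edge values are observed through a memoryless channel. For weighted stochastic block models, where the encoder is fixed, exact recovery is governed by the Renyi divergence $I$ of order $\frac12$. We study the threshold when the hypergraph and the edge functions are chosen optimally. For a binary-input channel with output densities $p$ and $q$, and for $1\ll d\ll\log n$, we prove that $(1+o(1))\frac{n\log n}{dJ}$ edges are necessary and sufficient, where
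\[
J=\sup_{0<s<1}\frac{2I\,\mu(s)}{2I+\mu(s)-\mu(1-s)},\qquad \mu(s)=-\log\int p^{1-s}q^s .
\]
For bounded $d$, our bounds differ by a factor of at most $1+\frac1{2d}$. The quantity $J$ lies strictly between $I/2$ and the Chernoff information whenever these differ. When $d$ is of order $\log n$, positive rates become possible. We find the smallest $d$, to first order, at which Shannon capacity can be approached, for every discrete memoryless channel with a unique optimal input distribution and no zero-error capacity. It is given by an optimal transport problem with Renyi costs. For pairwise reversible channels, we find the smallest $d$ at every rate below capacity, together with the optimal exponent of the bit error probability. The converses cover all nonlinear encoders, and the codes have polynomial-time decoders.
\end{abstract}

\section{Introduction}

Community recovery can be read as a decoding problem. The labels of $n$ nodes form a message, each edge computes a simple function of the labels at its endpoints, and the statistician sees these values through a memoryless channel. Abbe and Montanari~\cite{AM} call such a system a \emph{graphical channel}. Stochastic block models, censored block models, and low-density generator matrix codes are all examples. For several of them, the threshold for exact recovery is known precisely~\cite{ABBS,ABH,MNS,AS}.

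Jog and Loh~\cite{JL}, building on Zhang and Zhou~\cite{ZZ}, showed that in a block model with discrete edge weights, the threshold depends on the two weight distributions only through their Renyi divergence $I$ of order $\frac12$. With two communities and $m=\binom n2$ observed pairs, their condition reads $mI>n\log n$. They interpreted $I$ as the capacity of a binary graphical channel, and attributed its difference from Shannon capacity to the fact that a block model comes with its encoder fixed. A capacity, however, is normally an optimum over encoders. Suppose we may choose the graph and the edge functions, and only require each edge to read at most $d$ labels. How many edges are needed, and which information measure gives the answer?

Earlier work identifies the order of magnitude, and the constant for particular encoders. Chen, Suh, and Goldsmith~\cite{CSG} study pairwise difference measurements on a prescribed graph. Ahn, Lee, and Suh~\cite{ALS} study uniformly random parities of $d$ labels over a binary symmetric channel. They find the sharp threshold of this ensemble for fixed $d$, and show that for growing $d$ it has order $\max\{n,n\log n/d\}$. In coding theory, it is well known that sparse generator matrices produce an error floor~\cite{MacKay}, and that logarithmic degrees suffice on the erasure channel~\cite{Luby}. Mazumdar, Chandar, and Wornell~\cite{MCW}, following~\cite{ASV}, consider the related number of code symbols affected by one message bit. They show that its optimal order is $\log n$ for capacity-approaching codes on the erasure and binary symmetric channels. We know of no earlier result that gives the optimum over all encoders for an asymmetric channel. Locality of repair, as studied in~\cite{Maz}, is a different constraint.

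In this paper, we answer the question in two regimes. The first is $d=o(\log n)$, with a binary-input channel. We show that the Renyi threshold cannot be beaten on any simple graph, whatever the edge functions. Once measurements may be repeated, it can be beaten on every channel whose Chernoff information exceeds $I/2$. The optimum is then governed by a divergence $J$ that appears to be new, and which balances errors at one node against errors at two. The main step is a converse for arbitrary nonlinear encoders. Its proof shows that the Hamming weight of the codeword must be essentially monotone in the labels of all low-degree nodes, and that this monotonicity is expensive.

The second regime is $d=\Theta(\log n)$, where the rate $n/m$ can be positive. Here we allow any finite input alphabet. We give single-letter upper and lower bounds on the smallest $d$ that supports a given rate. They agree at Shannon capacity when the optimal input distribution is unique, and at all rates for pairwise reversible channels. For symmetric binary-input channels, the answer is the one suggested by the familiar genie-aided estimate of the error floor (see, e.g.,~\cite{BMST}). In general, it involves a coupling of the input distribution with itself.

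Section~\ref{SecBackground} defines the model. Section~\ref{SecMain} states the results, first for sublogarithmic $d$, then for positive rates, and then for the bit error probability. The proofs are in Section~\ref{SecProofs}, with four technical lemmas deferred to the appendix. Section~\ref{SecDiscussion} describes what remains open.

\section{Background and problem setup}
\label{SecBackground}

A \emph{graphical code of arity $d$} has nodes $1,\dots,n$ and a list of $m$ edges, with repetitions allowed. Each edge $e$ consists of a set of at most $d$ nodes and a function $f_e$ of their labels, with values in a fixed finite alphabet $\cX$. A labeling $x\in\{0,1\}^n$ is encoded as $F(x)=(f_e(x))_e\in\cX^m$, and the \emph{rate} is $n/m$. We write $D_i$ for the number of edges containing node $i$, and $D_{ij}$ for the number containing both $i$ and $j$. Thus $\sum_iD_i\le dm$ and $\sum_{j\ne i}D_{ij}\le(d-1)D_i$. For a set $A$ of nodes, $x^A$ denotes $x$ with the labels in $A$ flipped, and $x^i=x^{\{i\}}$.

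The labeling $X$ is uniform on $\{0,1\}^n$. Each edge value passes independently through a channel with output densities $(W_a)_{a\in\cX}$, and $Y$ denotes the vector of outputs. For a word $c$, we write $W_c$ for the corresponding product density. A decoder \emph{succeeds} if it returns $X$. Running times assume that the likelihoods $W_a(Y_e)$ and a polynomial-size description of the code are given. Logarithms are natural, except that rates, entropies $\Ent$, and mutual informations $\MI$ are in bits.

For $0<s<1$, define
\[
\mu_{ab}(s)=-\log\int W_a^{1-s}W_b^s,\qquad I_{ab}=2\mu_{ab}(\tfrac12),\qquad I=\max_{a,b}I_{ab}.
\]
Then $I_{ab}$ is the Renyi divergence of order $\frac12$ between $W_a$ and $W_b$. Each $\mu_{ab}$ is nonnegative and concave, and $\mu_{ba}(s)=\mu_{ab}(1-s)$. In particular,
\begin{equation}
\label{EqnConcave}
\mu_{ab}(s)\le\mu_{ab}(s)+\mu_{ab}(1-s)\le I_{ab}.
\end{equation}
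Throughout the paper, we assume that for some constant $\cM$,
\begin{equation}
\label{EqnRegular}
0<I\le\cM,\qquad\text{and}\qquad|\mu_{ab}''(s)|\le\cM I\quad\text{for all }a,b,s.
\end{equation}
This holds for every fixed discrete memoryless channel of positive capacity in which any two inputs have a common output, that is, whose zero-error capacity is zero. It holds for additive Gaussian noise. It also holds for the $n$-dependent colored edge distributions of~\cite{JL}, even if some colors occur under only one input. Following Shannon, Gallager, and Berlekamp~\cite{SGB}, we call a channel \emph{pairwise reversible} if $\mu_{ab}'(\frac12)=0$ for all $a,b$. Examples are symmetric binary-input channels and Gaussian noise with any finite constellation.

The Chernoff distance between two words is
\[
\Gamma(c,c')=\sup_{0<s<1}\sum_e\mu_{c_ec'_e}(s),
\]
and we abbreviate $\Gamma_A(x)=\Gamma(F(x),F(x^A))$. When $x$ is sent, the Chernoff bound shows that $x^A$ is at least as likely as $x$ with probability at most $e^{-\Gamma_A(x)}$.

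The two-community model of~\cite{JL} corresponds to $\cX=\{0,1\}$, the complete graph, and $f_{\{i,j\}}=x_i\oplus x_j$. There the labels can be recovered only up to a global flip. This distinction does not affect our results, since $O(\log n/I)$ extra edges reading a single node remove the ambiguity.

\section{Main results and consequences}
\label{SecMain}

\subsection{Capacity of binary-input graphical channels}
\label{SecBinary}

Let $\cX=\{0,1\}$ and $\mu=\mu_{01}$. In this subsection, the channel may depend on $n$, subject to~\eqref{EqnRegular}. If two words have $u$ coordinates of type $(0,1)$ and $v$ coordinates of type $(1,0)$, their Chernoff distance is
\[
G(u,v)=\sup_{0<s<1}\{u\mu(s)+v\mu(1-s)\}.
\]
The function $G$ is symmetric, convex, homogeneous, and nondecreasing in each argument. By~\eqref{EqnConcave}, we have $G(u,u)=uI$, so
\begin{equation}
\label{EqnG}
I\min(u,v)\le G(u,v)\le I\max(u,v).
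\end{equation}
The function $g(t)=G(1-t,t)$ is convex and symmetric about $\frac12$. It is therefore nonincreasing on $[0,\frac12]$, from the Chernoff information $g(0)$ to $g(\frac12)=I/2$. Our central quantity is
\begin{equation}
\label{EqnJ}
J=\sup_{0<s<1}\frac{2I\,\mu(s)}{2I+\mu(s)-\mu(1-s)}.
\end{equation}

\begin{lemma}[Proof in Appendix~\ref{AppJ}]
\label{LemJ}
There is $t_*\in[\frac14,\frac13]$ such that $J=g(t_*)=2t_*I$. In particular, $I/2\le J\le2I/3$. If $\mu'(\frac12)=0$, then $I/2=J=g(0)$. Otherwise, $I/2<J<g(0)$.
\end{lemma}

We first state the achievability result.

\begin{theorem}[Proof in Section~\ref{SecThmAch}]
\label{ThmAch}
Fix $\epsilon>0$, and let $1\le d=o(\log n)$. There are graphical codes of arity $d$ with
\[
m\le(1+\epsilon)\frac{n\log n}{dJ}
\]
for which a decoder running in time polynomial in $n+m$ succeeds with probability tending to 1.
\end{theorem}

The construction explains the formula. Group the nodes into sets of size $d$, and spend a fraction $1-2t$ of the edges on repeating the parity of each set. Spend the rest on other parities, sending each as often as its complement. Flipping one label changes all copies of the repeated parity in the same direction, which gives exponent $g(t)$ per incident edge. Flipping two labels in one set leaves that parity unchanged, and gives only $2tI$. The two exponents meet at $t_*$.

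The next theorem shows that no other hypergraph, and no choice of nonlinear edge functions, does substantially better.

\begin{theorem}[Proof in Section~\ref{SecThmConv}]
\label{ThmConv}
Fix $\epsilon>0$, and let $d=O(\log n)$. If a graphical code of arity $d$ has
\[
m\le(1-\epsilon)\frac{n\log n}{(d+\frac12)J},
\]
then every decoder succeeds with probability tending to 0. If $\mu'(\frac12)=0$, the same holds with $d$ in place of $d+\frac12$.
\end{theorem}

Hence $\frac{n\log n}{dJ}$ is the sharp threshold when $1\ll d\ll\log n$, and for all $d=o(\log n)$ if the channel is pairwise reversible.

\begin{remark}
The term $\frac12$ cannot be reduced in a bound valid for all $d$. On a Z-channel, $\mu(s)=sI$, so $J=2I/3$ and $g(0)=\frac32J$. Repeating each label $(1+\epsilon)\log n/g(0)$ times then gives a code of arity 1 that meets the bound of Theorem~\ref{ThmConv}.
\end{remark}

The gain from $I/2$ to $J$ requires some pairs of nodes to share a constant fraction of their edges. Without this, the Renyi divergence is the limit.

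\begin{theorem}[Proof in Section~\ref{SecThmSimple}]
\label{ThmSimple}
Fix $\epsilon>0$ and $d\ge2$. Suppose a graphical code of arity $d$ satisfies $\max_{i\ne j}D_{ij}=o(\log n/I)$, as every code on a simple graph does. If
\[
m\le(1-\epsilon)\frac{2n\log n}{dI},
\]
then every decoder succeeds with probability tending to 0.
\end{theorem}

For $d=2$, this is the threshold $mI=n\log n$ of~\cite{JL}. The block model is thus an optimal design among simple graphs, but it need not be optimal among multigraphs. Take Bernoulli outputs with means $a\log n/n$ and $b\log n/n$, where $a\ne b$. Then $\frac n{\log n}\mu(s)\to(1-s)a+sb-a^{1-s}b^s$, and this limit has nonzero derivative at $\frac12$. Measuring some pairs repeatedly therefore saves a constant fraction of the measurements. For $b=0$, Theorem~\ref{ThmAch} saves one quarter of them.

\subsection{The arity needed at positive rates}
\label{SecRates}

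Now fix a channel with any finite input alphabet. Let $C(\pi)$ be its mutual information under the input distribution $\pi$, and let $C=\max_\pi C(\pi)$. For $0<R<C$, let $\gamma(R)$ be the infimum of all $\gamma$ for which there are codes with rate at least $R$, arity at most $\gamma\log n$, and success probability tending to 1. It is convenient to work with
\[
E(R)=\frac R{\gamma(R)},
\]
which is the best attainable value of $\frac{n\log n}{dm}$ at rate $R$.

For a distribution $T$ on $\cX^2$ with marginals $T'$ and $T''$, let $\Gamma(T)=\sup_s\sum_{a,b}T(a,b)\mu_{ab}(s)$. Define
\begin{align*}
E_-(R)&=\max\{\Gamma(T):\ T'=T'',\ C(T')\ge R\},\\
E_+(R)&=\max\{\EE\,\Gamma(\mathbf T):\ \EE[C(\mathbf T')+C(\mathbf T'')]\ge2R\},
\end{align*}
where the second maximum is over random distributions $\mathbf T$. The attainable pairs of expectations form a compact convex set, so $E_+$ is nonincreasing and continuous on $[0,C]$.

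\begin{theorem}[Proof in Section~\ref{SecThmRate}]
\label{ThmRate}
Let $0<R<C$.
\begin{itemize}
\item[(a)] We have $E_-(R)\le E(R)\le E_+(R)$.
\item[(b)] For a binary-input channel, $E(R)\le J$. Equality holds when $R<\frac JI\,C(\pi_{\mathrm u})$, where $\pi_{\mathrm u}$ is the uniform distribution.
\end{itemize}
The lower bounds are attained with polynomial-time decoders.
\end{theorem}

\begin{corollary}[Proof in Section~\ref{SecCorRate}]
\label{CorRate}
\leavevmode
\begin{itemize}
\item[(a)] Suppose the capacity-achieving input distribution $\pi$ is unique. Then
\[
\lim_{R\uparrow C}E(R)=\max_{T:\,T'=T''=\pi}\ \sup_{0<s<1}\ \sum_{a,b}T(a,b)\mu_{ab}(s).
\]
For every binary-input channel, this limit equals $\min\{\pi(0),\pi(1)\}\,I$.
\item[(b)] Suppose the channel is pairwise reversible. Then for all $0<R<C$,
\[
E(R)=\max\Big\{\frac12\sum_{a,b}T(a,b)I_{ab}:\ T'=T'',\ C(T')\ge R\Big\}.
\]
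For a symmetric binary-input channel, $E(R)=I/2$ at all these rates.
\end{itemize}
\end{corollary}

For binary inputs, the order $\frac12$ thus returns at Shannon capacity, whether or not the channel is symmetric. To first order, the arity needed to approach capacity is
\[
\frac{C\log n}{\min\{\pi(0),\pi(1)\}\,I}.
\]
On a binary symmetric channel with crossover probability $0.11$, this is about $1.07\log n$.

\subsection{Optimal error floors}

The same quantities govern codes whose arity does not grow with their length. For a fixed channel, let $P_b(d,R)$ be the infimum of $\frac1n\sum_i\PP(\hat X_i\ne X_i)$ over all $n$, all codes of arity $d$ and rate at least $R$, and all decoders $\hat X$.

\begin{theorem}[Proof in Section~\ref{SecThmFloor}]
\label{ThmFloor}
The bounds of Theorem~\ref{ThmRate}, and hence the formulas of Corollary~\ref{CorRate}, remain true when $E(R)$ is replaced by the lower or upper limit of $-\frac Rd\log P_b(d,R)$ as $d\to\infty$.
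\end{theorem}

For comparison, a block code with $d$ message bits is a graphical code of arity $d$ and length $d/R$. Its exponent is limited by the classical reliability function, which vanishes at capacity~\cite{SGB}. The exponent in Theorem~\ref{ThmFloor} stays bounded away from zero, and on a symmetric binary-input channel it does not depend on the rate.

\section{Proofs of theorems}
\label{SecProofs}

We may assume throughout that $0<\epsilon<1$. For binary-input channels, we write $t=t_*$.

\subsection{Proof of Theorem~\ref{ThmAch}}
\label{SecThmAch}

Our codes combine the product structure of Elias~\cite{Elias} with short inner codes, as in Forney~\cite{Forney}. The decoder refines a preliminary estimate, as is common for block models~\cite{ABH,MNS}.

Let $r$ be a constant and let $h=O(\log n)$ be a positive integer. Split the nodes into \emph{cells} of $h^{r+1}$ nodes, completing the last cell with dummy nodes of label 0. This multiplies the number of nodes by $1+o(1)$. Each cell is encoded and decoded separately. Identify a cell with the grid $\{1,\dots,h\}^{r+1}$, with directions numbered $0,\dots,r$. The $h^r$ lines in direction 0 are called \emph{fibers}, and the $rh^r$ lines in the other directions are called \emph{checks}.

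\begin{lemma}
\label{LemGrid}
If $A$ is contained in a union of $K$ fibers, then at least $(r-\log_2K)|A|$ checks contain exactly one node of $A$.
\end{lemma}

\begin{proof}
Slice $A$ according to coordinate 0. Each slice has at most $K$ nodes, and each check meets at most one slice. Let $U$ be uniform on a nonempty slice, and let $U_{-j}$ denote its coordinates other than $U_j$. The probability that $U$ shares its line in direction $j$ with another node of the slice is at most $\Ent(U_j\mid U_{-j})$. By the chain rule, $\sum_{j=1}^r\Ent(U_j\mid U_{-j})\le\Ent(U)\le\log_2K$. Summing over slices proves the claim.
\end{proof}

\begin{lemma}
\label{LemDecode}
Suppose the following hold in a cell, for every labeling $x$ and for constants $K$ and $\delta>0$:
\begin{itemize}
\item[(i)] With probability at least $1-n^{-2}$, a preliminary estimate computable in polynomial time differs from $x$ on at most $K$ fibers.
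\item[(ii)] For every nonempty $A$ contained in $2K$ fibers, $\Gamma_A(x)\ge(1+\delta)\max\{1,|A|/2\}\log n$.
\end{itemize}
Then the cell can be decoded in polynomial time with error probability $o(1/n)$.
\end{lemma}

\begin{proof}
List the labelings that differ from the preliminary estimate on at most $K$ fibers. There are at most $(h^r2^h)^K=n^{O(1)}$ of them. Return the most likely one. On the event in (i), the list contains $x$, and its other members have the form $x^A$ with $A$ as in (ii). The error probability is therefore at most
\[
n^{-2}+\sum_{a\ge1}h^{(r+1)a}\,n^{-(1+\delta)\max\{1,a/2\}}=o(1/n).\qedhere
\]
\end{proof}

Now take $h=d$ and $D=(1+\epsilon)\log n/J$, and use three kinds of edges:
\begin{enumerate}
\item For each fiber, send $\lceil(1-2t)D\rceil$ copies of its parity.
\item For each check, send $\lceil tD/r\rceil$ copies of its parity and equally many copies of the complement.
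\item For each fiber, encode its $d$ labels by a binary code of length $\lceil\epsilon D\rceil$ and relative distance at least $\frac14$.
\end{enumerate}
The last code exists by the Gilbert--Varshamov bound, since $D\ge\log n/\cM$ and $d=o(\log n)$. The arity is $d$, and $m=(1+\epsilon+o(1))nD/d$.

The preliminary estimate decodes each fiber by maximum likelihood from the edges of the third kind. Since $DI\ge\frac32\log n$, a fiber is wrong with probability at most $2^de^{-\epsilon DI/8}\le n^{-\epsilon/8}$, independently of the other fibers. Condition (i) thus holds with $K=\lceil24/\epsilon\rceil$.

Choose $r$ so large that $\theta=1-\frac1r\log_2(2K)$ satisfies $\theta(1+\epsilon)>1$. If $|A|=1$, the parities of one fiber and $r$ checks change, so
\begin{equation}
\label{EqnOne}
\Gamma_A(x)\ge G\big((1-t)D,\,tD\big)=DJ.
\end{equation}
If $|A|\ge2$ and $A$ lies in $2K$ fibers, at least $\theta r|A|$ check parities change by Lemma~\ref{LemGrid}. Inequality~\eqref{EqnG} then gives
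\begin{equation}
\label{EqnMany}
\Gamma_A(x)\ge\theta|A|\,tDI=\theta DJ\,|A|/2.
\end{equation}
This verifies (ii). A union bound over the cells, and a rescaling of $\epsilon$, complete the proof.

\subsection{Proof of Theorem~\ref{ThmConv}}
\label{SecThmConv}

Call a set $A$ \emph{$L$-weak at $x$} if $\Gamma_A(x)\le L$. Given a family $\cA$ of sets, let $Z_L(x)$ be the number of its members that are $L$-weak at $x$. The first two lemmas hold for any input alphabet, and show that many weak sets cause failure. The first is a form of the two-codeword bound of~\cite{SGB}. The second uses a thinning step similar to those in~\cite{ABH,JL}.

\begin{lemma}[Proof in Appendix~\ref{AppOverlap}]
\label{LemOverlap}
If $c$ and $c'$ differ in at most $N$ coordinates, then
\[
\int\min(W_c,W_{c'})\ge\frac12\exp\Big(-\Gamma(c,c')-\sqrt{2\cM IN}\Big).
\]
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{AppWeak}]
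\label{LemWeak}
Fix $\delta>0$, and let $d=O(\log n)$ and $L=(1-\delta)\log n$. Suppose each member of $\cA$ is nonempty and meets $O(\log n/I)$ edges, and each node lies in at most $3d$ members. Then for every decoder $\hat X$,
\[
\PP\big(\hat X=X,\ Z_L(X)\ge n^{1-\delta/2}\big)\to0.
\]
\end{lemma}

It remains to show that a code with few edges has many weak sets. We need a bound on how often a Boolean function can move in prescribed directions.

\begin{lemma}
\label{LemBoolean}
Let $f:\{0,1\}^k\to\{0,1\}$. Let $\alpha_i$ and $\beta_i$ be the probabilities that $f$ increases and decreases, respectively, when coordinate $i$ changes from 0 to 1 and the other coordinates are uniform. Then $\sum_i\max(\alpha_i,\beta_i)\le\frac12\max(k,2)$.
\end{lemma}

\begin{proof}
The case $k\le1$ is trivial. By complementing coordinates, assume $\alpha_i\ge\beta_i$ for all $i$. The four sides of a square in directions $i\ne j$ form two increasing paths of length two, and $f$ increases at most once along each path. Hence $\alpha_i+\alpha_j\le1$. Averaging over pairs gives the claim.
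\end{proof}

Fix any $L>0$, and set
\[
D_*=L/J,\qquad S=\{i:D_i<D_*\}.
\]
Call distinct nodes $i,j\in S$ \emph{partners} if $D_{ij}\ge D_*/3$. Let $\cA$ consist of the singletons in $S$ and the pairs of partners. A node has at most $3(d-1)$ partners, so it lies in at most $3d$ members of $\cA$. Each member meets at most $2D_*\le4L/I$ edges.

Let $u_i(x)$ and $v_i(x)$ count the edges whose values increase and decrease, respectively, when $x_i$ changes from 0 to 1. These counts do not depend on $x_i$. Their difference $\Delta_i(x)=u_i(x)-v_i(x)$ is the corresponding increment of the Hamming weight $\Phi(x)=\sum_ef_e(x)$. The next lemma is the main step.

\begin{lemma}
\label{LemSquare}
Let $i\in S$.
\begin{itemize}
\item[(a)] If $\{i\}$ is not $L$-weak at $x$, then
\[
\max\{u_i(x),v_i(x)\}>(1-t)D_*\ge\tfrac23D_*,\qquad\text{and}\qquad|\Delta_i(x)|>(1-2t)D_*\ge\tfrac13D_*.
\]
\item[(b)] Let $j\in S\setminus\{i\}$. If the codewords of $x,x^i,x^j,x^{\{i,j\}}$ have pairwise Chernoff distances greater than $L$, then $\Delta_i(x)$ and $\Delta_i(x^j)$ have the same sign.
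\end{itemize}
\end{lemma}

\begin{proof}
(a) Write the two counts as $u\ge v$, so that $u+v<D_*$. Suppose $u\le(1-t)D_*$, and put $\bar u=\max(u,D_*/2)$. Then $v\le D_*-\bar u$, and the monotonicity of $G$ and $g$ gives
\[
G(u,v)\le G(\bar u,D_*-\bar u)\le D_*g(t)=L,
\]
a contradiction. Hence $u>(1-t)D_*$, and $u-v>2u-D_*>(1-2t)D_*$.

(b) Walk around the square. By (a), each of the four increments of $\Phi$ has absolute value strictly between $D_*/3$ and $D_*$. They sum to zero, so two are positive and two are negative.

Suppose $\Delta_i(x)$ and $\Delta_i(x^j)$ have opposite signs. The two sides in direction $i$ are traversed in opposite senses, so their increments have the same sign. The signs therefore alternate around the square. One diagonal $\{y,y'\}$ is high and the other diagonal $\{z,z'\}$ is low, in the sense that
\[
\min\{\Phi(y),\Phi(y')\}-\max\{\Phi(z),\Phi(z')\}>(1-2t)D_*.
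\]
Writing $\Sigma=\Phi(y)+\Phi(y')-\Phi(z)-\Phi(z')$, we obtain
\begin{equation}
\label{EqnSigma}
\Sigma>2(1-2t)D_*+|\Phi(y)-\Phi(y')|+|\Phi(z)-\Phi(z')|.
\end{equation}

Next, the function $f=f_e$ of any edge $e$ satisfies
\[
|f(y)-f(y')|+|f(z)-f(z')|+2\big(f(y)+f(y')-f(z)-f(z')\big)\le2\,|e\cap\{i,j\}|.
\]
If $e$ contains both nodes, the terms involving $y,y'$ total at most 4, and those involving $z,z'$ total at most 0. If $e$ contains exactly one, the last bracket vanishes. If it contains neither, all terms vanish. Summing over edges gives
\[
H_y+H_z+2\Sigma\le2(D_i+D_j)<4D_*,
\]
where $H_y$ and $H_z$ are the Hamming distances between the codewords on the two diagonals.

Let $M_y$ be the larger of the numbers of $(0,1)$ and $(1,0)$ coordinates of $(F(y),F(y'))$, and define $M_z$ in the same way. Then $2M_y=H_y+|\Phi(y)-\Phi(y')|$, and likewise for $M_z$. The last display and~\eqref{EqnSigma} now give
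\[
2M_y+2M_z+4(1-2t)D_*<4D_*.
\]
Thus $\min(M_y,M_z)<2tD_*$. By~\eqref{EqnG}, one diagonal has Chernoff distance at most $2tID_*=L$, a contradiction.
\end{proof}

\begin{lemma}
\label{LemCount}
Fix the labels outside $S$ arbitrarily, and let the labels in $S$ be uniform. Then
\[
(d+\tfrac12)\,m\ge\frac LJ\big(n-20d\,\EE Z_L(X)\big).
\]
\end{lemma}

\begin{proof}
Let $w_i$ and $w_{ij}$ be the probabilities that $\{i\}$ and $\{i,j\}$ are $L$-weak. For $i\in S$, let $\psi_i$ be the function $3\Delta_i/D_*$ truncated to $[-1,1]$. By Lemma~\ref{LemSquare}(a), it equals $\pm1$ wherever $\{i\}$ is not weak. The Poincar\'e inequality on the cube~\cite{OD} states that
\begin{equation}
\label{EqnPoincare}
\Var\psi_i\le\sum_{j\in S}\tfrac14\,\EE\big(\psi_i(X)-\psi_i(X^j)\big)^2.
\end{equation}

The term $j=i$ vanishes. Suppose $j\ne i$ is not a partner of $i$. Then $|\Delta_i(x)-\Delta_i(x^j)|\le2D_{ij}<\frac23D_*$, so $\psi_i(x)=\psi_i(x^j)$ unless $\{i\}$ is weak at $x$ or at $x^j$. The difference is always at most $\min(2,6D_{ij}/D_*)$. Hence the $j$th term is at most $6w_iD_{ij}/D_*$, and these terms total at most $6dw_i$. If $j$ is a partner, Lemma~\ref{LemSquare} and a union bound over the six pairs in the square bound the $j$th term by $2(w_i+w_j+w_{ij})$. Setting $\eta_i=w_i+\Var\psi_i$, we conclude that
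\[
\sum_{i\in S}\eta_i\le20d\,\EE Z_L(X).
\]

If $\EE\psi_i\ge0$, then $\PP(\psi_i=-1)\le\Var\psi_i$. By Lemma~\ref{LemSquare}(a), we then have $u_i>\frac23D_*$ with probability at least $1-\eta_i$. If $\EE\psi_i<0$, the same holds for $v_i$. In both cases,
\[
D_*(1-\eta_i)\le\tfrac32\max(\EE u_i,\EE v_i).
\]
Each $f_e$ is now a function of $k_e=|e\cap S|$ labels. Lemma~\ref{LemBoolean} gives
\[
\sum_{i\in S}\tfrac32\max(\EE u_i,\EE v_i)\le\sum_{e:\,k_e\ge1}\tfrac34\max(k_e,2)\le\sum_e\big(k_e+\tfrac12\big)=\sum_{i\in S}D_i+\frac m2.
\]
Adding the inequalities $D_*\le D_i$ for $i\notin S$ yields $D_*(n-\sum_{i\in S}\eta_i)\le dm+m/2$.
\end{proof}

We now prove the theorem. Let $L=(1-\epsilon/2)\log n$ and $L'=(1-\epsilon/4)\log n$, and condition on the labels outside $S$. The hypothesis implies $(d+\frac12)m\le(1-\epsilon/2)nL/J$. Lemma~\ref{LemCount} therefore gives $\EE Z_L\ge\epsilon n/(40d)$.

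Let $\phi$ equal 1 up to $L$, equal 0 from $L'$ on, and be linear in between. The function $\tilde Z(x)=\sum_{A\in\cA}\phi(\Gamma_A(x))$ satisfies $Z_L\le\tilde Z\le Z_{L'}$. Flipping a label in $S$ affects fewer than $D_*$ edges. Each such edge meets at most $3d^2$ members of $\cA$, and changes each of their distances by at most $I$. Thus $\tilde Z$ changes by $O(d^2)$, and the Poincar\'e inequality gives $\Var\tilde Z=O(nd^4)$. By Chebyshev's inequality, $Z_{L'}\ge\epsilon n/(80d)$ with probability tending to 1, uniformly in the conditioning. Lemma~\ref{LemWeak} proves the first assertion.

If $\mu'(\frac12)=0$, then $\Gamma_{\{i\}}(x)\le D_iJ$ for all $x$. When $dmJ\le(1-\epsilon)n\log n$, Markov's inequality provides at least $\epsilon n/2$ nodes with $D_iJ\le L$. These singletons are $L$-weak at every $x$, and Lemma~\ref{LemWeak} applies again.

\subsection{Proof of Theorem~\ref{ThmSimple}}
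\label{SecThmSimple}

Here all labels are uniform. Since $d\ge2$, Lemma~\ref{LemBoolean} gives
\[
\sum_i\max(\EE u_i,\EE v_i)\le\frac{dm}2\le(1-\epsilon)\frac{n\log n}I.
\]
Also, $\sum_iD_i\le2n\log n/I$. By two applications of Markov's inequality, at least $\epsilon n/4$ nodes satisfy both
\[
\max(\EE u_i,\EE v_i)\le\Big(1-\frac\epsilon2\Big)\frac{\log n}I\qquad\text{and}\qquad D_i\le\frac{8\log n}{\epsilon I}.
\]
For such a node, the Poincar\'e inequality bounds the variances of $u_i$ and $v_i$ by
\[
\sum_{j\ne i}D_{ij}^2\le dD_i\max_{j\ne i}D_{ij}=o\big((\log n/I)^2\big).
\]
By~\eqref{EqnG}, each of these singletons is $(1-\epsilon/4)\log n$-weak with probability $1-o(1)$. Hence at least half of them are weak with probability $1-o(1)$, and Lemma~\ref{LemWeak} completes the proof.

\subsection{Proof of Theorem~\ref{ThmRate}}
\label{SecThmRate}

\paragraph{Lower bound in (a).}
We keep the cells of Section~\ref{SecThmAch}, but now the word sent for a check also carries data. This uses the following inner code.

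\begin{lemma}[Proof in Appendix~\ref{AppInner}]
\label{LemInner}
Let $T'=T''=\pi$ and $0<R_0<C(\pi)$. There is $c_0>0$ with the following property. For all large $q$ and all $h\le q^2$, with $k=\lceil R_0q\rceil$, there are words $c(w,z)\in\cX^q$, indexed by $w\in\{0,1\}^k$ and $0\le z\le h$, such that:
\begin{itemize}
\item[(i)] For all $w$ and $z<h$, the joint type of $c(w,z)$ and $c(w,z+1)$ is within $q^{-1/4}$ of $T$ in every entry.
\item[(ii)] Whichever word $c(w,z)$ is sent, a decoder that does not know $z$ recovers $w$ in time $2^{O(q)}$, with error probability at most $e^{-c_0q}$.
\end{itemize}
\end{lemma}

Mix a maximizer in the definition of $E_-(R)$ with a small multiple of $\pi_*\otimes\pi_*$, where $\pi_*$ achieves capacity. By concavity of mutual information, it suffices to prove $E(R)\ge\Gamma(T)$ when $T'=T''$, $C(T')>R$, and $\Gamma(T)>0$. Fix $R_0\in(R,C(T'))$, and set
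\[
D=\frac{(1+\epsilon)\log n}{\Gamma(T)},\qquad q=\lceil D/r\rceil,\qquad k=\lceil R_0q\rceil,\qquad h=rk.
\]
Split each fiber into $r$ groups of $k$ nodes. There are as many groups as checks, so we may assign the groups to the checks bijectively. For each check, send $c(w,z)$, where $w$ lists the labels of its group and $z$ is the integer sum of the labels on the check. The rate is at least $R_0-o(1)>R$, and the arity is at most $h+k=(1+\frac1r+o(1))R_0D$.

The preliminary estimate decodes each group by Lemma~\ref{LemInner}(ii). The errors are independent, and each has probability at most $n^{-c_0/(r\Gamma(T))}$. Condition (i) of Lemma~\ref{LemDecode} thus holds with $K=\lceil3r\Gamma(T)/c_0\rceil$. Since $c_0$ does not depend on $r$, the number
\[
\theta=1-\frac{1+\log_2(2K)}r
\]
satisfies $\theta(1+\epsilon)>1$ for all large $r$.

Let $A$ lie in $2K$ fibers. At most $|A|$ groups meet $A$. By Lemma~\ref{LemGrid}, at least $\theta r|A|$ checks therefore contain exactly one node of $A$ and have a group disjoint from $A$. On such a check, the words for $x$ and $x^A$ have joint type $T+o(1)$ or its transpose, according to the label of that node.

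If $|A|=1$, all these checks have the same orientation, so $\Gamma_A(x)\ge(\theta-o(1))D\,\Gamma(T)$. If $|A|\ge2$, take $s=\frac12$, for which orientation is irrelevant. By~\eqref{EqnConcave}, $\sum_{a,b}T(a,b)\mu_{ab}(\frac12)\ge\Gamma(T)/2$, so $\Gamma_A(x)\ge(\theta-o(1))D\,\Gamma(T)|A|/2$. Lemma~\ref{LemDecode} now applies, and gives
\[
\gamma(R)\le\Big(1+\frac1r\Big)\frac{(1+\epsilon)R_0}{\Gamma(T)}.
\]
Let $r\to\infty$, $\epsilon\to0$, and $R_0\to R$.

\paragraph{Part (b).}
The bound $E(R)\le J$ follows from Theorem~\ref{ThmConv}. Suppose $R<\frac JIC(\pi_{\mathrm u})=2t\,C(\pi_{\mathrm u})$. Use the preceding construction with $T$ uniform on $\{(0,1),(1,0)\}$, and with
\[
D=\frac{(1+\epsilon)\log n}J,\qquad q=\lceil2tD/r\rceil,\qquad\frac R{2t}<R_0<C(\pi_{\mathrm u}).
\]
In addition, send $\lceil(1-2t)D\rceil$ copies of the parity of each fiber. Per fiber, there are $(1+o(1))D$ edges and $h=(2tR_0+o(1))D$ nodes. The rate thus exceeds $R$, and the arity is at most $(1+\frac1r)h$.

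Condition (i) of Lemma~\ref{LemDecode} holds as before, with $K=O(r)$. Each of the $\theta r|A|$ checks found above contributes $(1-o(1))tD/r$ coordinates of each of the types $(0,1)$ and $(1,0)$. As in~\eqref{EqnOne} and~\eqref{EqnMany}, it follows that $\Gamma_A(x)\ge(\theta-o(1))DJ\max\{1,|A|/2\}$. Letting $r\to\infty$, $\epsilon\to0$, and $R_0\to R/(2t)$ gives $\gamma(R)\le R/J$.

\paragraph{Upper bound in (a).}
Good codes have nearly optimal empirical input distributions~\cite{SV}. The next lemma is a local version of this fact, obtained by the argument of Shearer's inequality~\cite{CGFS}.

\begin{lemma}
\label{LemShearer}
Consider codes of rate at least $R$ and arity $d\le n$, with $d\to\infty$ and $\MI(X;Y)\ge(1-o(1))n$. Then
\[
\frac1n\sum_i\EE\,\Gamma_{\{i\}}(X)\le\frac dR\big(E_+(R)+o(1)\big).
\]
\end{lemma}

\begin{proof}
Enlarge each edge to exactly $d$ nodes, without changing its function. Let $Y_{\partial i}$ be the outputs on the edges containing $i$. The outputs are conditionally independent given $X$, so $\MI(X;Y_e\mid Y_B)=\MI(X;Y_e)-\MI(Y_e;Y_B)$ is nonincreasing in the edge set $B\not\ni e$. Ordering the edges and applying the chain rule gives
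\[
\sum_i\MI(X;Y_{\partial i})\ge\sum_i\sum_{e\ni i}\MI(X;Y_e\mid Y_{<e})=d\,\MI(X;Y).
\]

For $D_i>0$, let $T_i$ be the joint type of $F(X)$ and $F(X^i)$ on the edges containing $i$. Its first marginal takes at most $(D_i+1)^{|\cX|}$ values. Conditioning on this marginal, and using memorylessness and the concavity of $C(\cdot)$, we get
\[
\MI(X;Y_{\partial i})\le|\cX|\log_2(D_i+1)+D_i\,\EE\,C(T_i').
\]
Since $\MI(X;Y)\le mC$, the average degree $dm/n$ tends to infinity. By Jensen's inequality, the logarithmic terms sum to $o(dm)$.

Let $\mathbf T=T_i$, where $i$ is chosen with probability $D_i/(dm)$. We have shown that $\EE\,C(\mathbf T')\ge R-o(1)$. The same holds for $\mathbf T''$, because $X^i$ is uniform. Since $\Gamma_{\{i\}}(X)=D_i\Gamma(T_i)$, we obtain
\[
\sum_i\EE\,\Gamma_{\{i\}}(X)=dm\,\EE\,\Gamma(\mathbf T)\le dm\,E_+(R-o(1)).
\]
The claim follows from $m\le n/R$ and the continuity of $E_+$.
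\end{proof}

Consider codes of rate at least $R$ and arity $d=\lfloor\gamma\log n\rfloor$ that succeed with probability tending to 1. By Fano's inequality, Lemma~\ref{LemShearer} applies. Let $L=(1-\epsilon)\log n$, and let $\cA$ consist of the singletons with $D_i\le d/(\epsilon R)$. There are at least $(1-\epsilon)n$ of them. Lemma~\ref{LemWeak} implies $\EE Z_L=o(n)$, so
\begin{equation}
\label{EqnUpper}
(1-\epsilon-o(1))\,L\le\frac1n\sum_i\EE\,\Gamma_{\{i\}}(X)\le\frac dR\big(E_+(R)+o(1)\big).
\end{equation}
Letting $\epsilon\to0$ gives $R/\gamma\le E_+(R)$.

\subsection{Proof of Corollary~\ref{CorRate}}
\label{SecCorRate}

(a) At $R=C$, the constraint defining $E_+$ forces $\mathbf T'=\mathbf T''=\pi$ almost surely. Hence $E_+(C)=E_-(C)$. For $R<C$, we have $E_-(C)\le E(R)\le E_+(R)$, and the limit follows by continuity. With binary inputs, $C(\cdot)$ is strictly concave, so $\pi$ is unique. Equal marginals force $T(0,1)=T(1,0)$, and hence $\Gamma(T)=T(0,1)I$. The largest possible value of $T(0,1)$ is $\min\{\pi(0),\pi(1)\}$.

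(b) Every $\mu_{ab}$ is maximized at $\frac12$, so $\Gamma(T)=\frac12\sum_{a,b}T(a,b)I_{ab}$ is linear and invariant under transposition. Given a feasible $\mathbf T$ for $E_+(R)$, let $T=\frac12\EE[\mathbf T+\mathbf T^\top]$. Then $T'=T''$ and $\Gamma(T)=\EE\,\Gamma(\mathbf T)$, and $C(T')\ge R$ by concavity. Thus $E_+(R)=E_-(R)$. For a symmetric binary-input channel, $\pi_{\mathrm u}$ achieves capacity, and we may take $T$ uniform on $\{(0,1),(1,0)\}$.

\subsection{Proof of Theorem~\ref{ThmFloor}}
\label{SecThmFloor}

For the lower bounds, let $E$ denote $E_-(R)$ or $J$, as appropriate, and fix $\gamma>R/E$. For large $n$, a single cell of the construction in Section~\ref{SecThmRate} is a code with rate at least $R$, arity at most $\gamma\log n$, and error probability at most $1/n$. Taking $n=\lfloor e^{d/\gamma}\rfloor$ gives $P_b(d,R)\le2e^{-d/\gamma}$.

For the upper bounds, fix $E>0$ and put $L=Ed/R$. Suppose that along a sequence $d\to\infty$, there are codes of rate at least $R$ with bit error probability $P_b\le e^{-(1+\epsilon)L}$. By taking disjoint copies, we may assume $n\ge d$. If $A$ meets $O(L)$ edges and $i\in A$, then pairing $x$ with $x^A$ and using Lemma~\ref{LemOverlap} gives
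\[
\PP(\hat X_i\ne X_i)\ge\frac12\,\EE\int\min\big(W_{F(X)},W_{F(X^A)}\big)\ge\frac14\,e^{-L-O(\sqrt L)}\,\PP(A\text{ is $L$-weak at }X).
\]
For the families $\cA$ used in Lemma~\ref{LemCount} and in~\eqref{EqnUpper}, it follows that
\[
\EE Z_L\le12\,dn\,P_b\,e^{L+O(\sqrt L)}=o(n/d).
\]
With binary inputs, we average Lemma~\ref{LemCount} over the labels outside $S$ and obtain $E\le J$. In general, Fano's inequality for each bit gives $\MI(X;Y)\ge(1-o(1))n$. Hence~\eqref{EqnUpper} holds for every sufficiently small $\epsilon$, and $E\le E_+(R)$.

\section{Discussion and open questions}
\label{SecDiscussion}

Fixing the encoder is only part of the reason why graphical channels depart from Shannon's theory. Renyi divergences continue to govern the threshold for every encoder of small arity, and they determine how large the arity must be before Shannon capacity is reached. With binary inputs, the order $\frac12$ gives the limit on simple graphs and at capacity. At low rates and large arity, it gives way to $J$. Our results leave several cases undecided.

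\begin{itemize}
\item \textbf{The exact constant for bounded arity.} For fixed $d\ge2$ and $\mu'(\frac12)\ne0$, we only know that the best value of $n\log n/m$ lies between $dJ$ and $(d+\frac12)J$. The gap comes from edges with exactly one node in the set $S$ of Lemma~\ref{LemCount}. Is the value exactly $dJ$ once $d$ is large enough?

\item \textbf{Intermediate rates.} Repeated parities raise the exponent but carry almost no information, so reliability is traded against rate. For channels that are not pairwise reversible, we have not determined this tradeoff at all rates. The bound $E_+$ uses only errors at one node, and Theorem~\ref{ThmRate}(b) shows that errors at two nodes also matter.

\item \textbf{Larger alphabets.} Lemma~\ref{LemSquare} relies on the fact that the composition of a binary word is a single number. We do not know the analog of $J$ for three or more channel inputs, or for more than two communities.

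\item \textbf{Faster decoding.} The degree of the polynomial in Lemma~\ref{LemDecode} grows as the rate approaches capacity. It would be useful to reach the same arity with a decoder running in nearly linear time.
\end{itemize}

\appendix

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{LemJ}}
\label{AppJ}

The function $g(t)-2tI$ is continuous and strictly decreasing on $[0,\frac12]$. We have $g(\frac14)\ge g(\frac12)=I/2$, and $g(\frac13)\le2I/3$ by~\eqref{EqnG}. Its unique zero $t_*$ therefore lies in $[\frac14,\frac13]$. By the definition of $g$, the inequality $g(t)\le2tI$ holds if and only if
\[
t\ge\frac{\mu(s)}{2I+\mu(s)-\mu(1-s)}\qquad\text{for all }s,
\]
where the denominator is positive by~\eqref{EqnConcave}. Thus $t_*$ is the supremum of the right-hand side, and $J=2t_*I$.

If $\mu'(\frac12)=0$, then $\mu$ is maximized at $\frac12$, and $g$ is constant. Otherwise, for each $t<\frac12$, the function $(1-t)\mu(s)+t\mu(1-s)$ has nonzero derivative at $s=\frac12$, so $g(t)>I/2$. In particular, $J>I/2$. By convexity, $J\le g(\frac14)\le\frac12(g(0)+I/2)<g(0)$.

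\subsection{Proof of Lemma~\ref{LemOverlap}}
\label{AppOverlap}

Let $M(s)=\sum_e\mu_{c_ec'_e}(s)$, and let $\ell=\log(W_{c'}/W_c)$ on the common support. Under the probability density $V_s=e^{M(s)}W_c^{1-s}W_{c'}^s$, the variable $\ell$ has mean $-M'(s)$ and variance $-M''(s)\le\cM IN$. On the common support,
\[
\min(W_c,W_{c'})=e^{-M(s)}\,V_s\,\min\big(e^{-s\ell},e^{(1-s)\ell}\big).
\]
By Chebyshev's inequality, $|\ell+M'(s)|\le\sqrt{2\cM IN}$ with probability at least $\frac12$ under $V_s$. Therefore
\[
\int\min(W_c,W_{c'})\ge\frac12\exp\Big(-\Gamma(c,c')-\max\{-sM'(s),(1-s)M'(s)\}-\sqrt{2\cM IN}\Big).
\]
If $M'$ has a zero, take $s$ there. If $M'<0$ throughout, let $s\to0$, and if $M'>0$ throughout, let $s\to1$. In the last two cases the maximum tends to zero, because $M'$ is bounded by~\eqref{EqnRegular}.

\subsection{Proof of Lemma~\ref{LemWeak}}
\label{AppWeak}

Condition on $X=x$, where $Z_L(x)\ge n^{1-\delta/2}$. All estimates below are uniform in such $x$.

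Keep each weak member of $\cA$ independently with probability $\kappa=(\log n)^{-5}$. An edge meets at most $3d^2$ members of $\cA$. Given that $A$ is kept, the expected number of edges meeting both $A$ and another kept set is therefore $O(\kappa d^2\log n/I)=O(1/(I\log^2n))$. By Markov's inequality and averaging, there is a family $\cB$ of at least $\kappa Z_L(x)/2$ weak sets, each of which shares at most $1/(I\log n)$ edges with the other members of $\cB$.

For $A\in\cB$, factor the likelihood ratio of $x^A$ to $x$ as $\Lambda_A=\Lambda_A^{\mathrm{sh}}\Lambda_A^{\mathrm{pr}}$, over the shared edges and the remaining, private edges meeting $A$. On the shared edges, the two output distributions have Renyi divergence at most $1/\log n$, so their total variation distance is $o(1)$. Hence $\PP(\Lambda_A^{\mathrm{sh}}<\frac12)=o(1)$. With probability $1-o(1)$, at least half of the members of $\cB$ satisfy $\Lambda_A^{\mathrm{sh}}\ge\frac12$.

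Condition on outputs of the shared edges for which this happens. The variables $\min(\Lambda_A^{\mathrm{pr}},1)$ remain independent, and take values in $[0,1]$. Discarding edges can only reduce a Chernoff distance, so Lemma~\ref{LemOverlap} shows that each has mean at least $n^{-1+\delta-o(1)}$. Their sum over the chosen half has mean at least $n^{\delta/2-o(1)}$, and variance at most its mean. Thus $\sum_{A\in\cB}\Lambda_A\ge n^{\delta/4}$ with probability $1-o(1)$.

On this event, the posterior probability of the true labeling is at most $n^{-\delta/4}$. Finally, for any decoder, the probability that its output is correct and has posterior probability at most $n^{-\delta/4}$ is itself at most $n^{-\delta/4}$.

\subsection{Proof of Lemma~\ref{LemInner}}
\label{AppInner}

We use random coding with Shannon's threshold decoder~\cite{Shannon}, followed by expurgation. Since $T'=T''=\pi$, there is a stationary Markov chain on $\cX$ whose consecutive states have joint distribution $T$. For each of $2^{k+1}$ indices $w$ and each of the $q$ coordinates, run an independent copy of this chain over the times $z=0,\dots,h$. This defines the words $c(w,z)$, each of which has i.i.d.\ coordinates with distribution $\pi$. By Hoeffding's inequality, a given $w$ violates (i) with probability at most $2h|\cX|^2e^{-2\sqrt q}=o(1)$.

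Fix $R_1\in(R_0,C(\pi))$. Let $\bar W=\sum_a\pi(a)W_a$, and define
\[
\imath(c;y)=\sum_{l=1}^q\log_2\frac{W_{c_l}(y_l)}{\bar W(y_l)}.
\]
The decoder returns $w$ if it is the only index for which $\imath(c(w,z);y)\ge qR_1$ for some $z$.

For the transmitted word, $\imath$ is a sum of i.i.d.\ variables $\xi$ with $\EE\xi=C(\pi)>R_1$ and $\EE2^{-\xi}\le1$. By the Chernoff bound, it falls below $qR_1$ with exponentially small probability. A word with a different index $w$ is independent of the output, so by Markov's inequality it reaches the threshold with probability at most $2^{-qR_1}$. There are at most $2^{k+1}(h+1)$ such words.

For each $w$, the error probabilities summed over $z$ therefore have expectation at most $e^{-2c_0q}$, where $c_0>0$ depends only on the channel, $\pi$, and $R_0$. By Markov's inequality, $w$ violates (ii) with probability $o(1)$. In some realization, at least $2^k$ indices satisfy both conditions. Keep $2^k$ of them and discard the rest, which can only reduce the error probabilities.

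\begin{thebibliography}{99}

\bibitem{ABBS} E.~Abbe, A.~S. Bandeira, A.~Bracher, and A.~Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Trans. Network Science and Engineering}, 1(1), 2014.

\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Information Theory}, 62(1), 2016.

\bibitem{AM} E.~Abbe and A.~Montanari. Conditional random fields, planted constraint satisfaction, and entropy concentration. \emph{Theory of Computing}, 11(17), 2015.

\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.

\bibitem{ALS} K.~Ahn, K.~Lee, and C.~Suh. Community recovery in hypergraphs. \emph{IEEE Trans. Information Theory}, 65(10), 2019. arXiv:1709.03670.

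\bibitem{ASV} N.~P. Anthapadmanabhan, E.~Soljanin, and S.~Vishwanath. Update-efficient codes for erasure correction. In \emph{Allerton Conference}, 2010.

\bibitem{CSG} Y.~Chen, C.~Suh, and A.~J. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Information Theory}, 62(10), 2016.

\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combinatorial Theory A}, 43(1), 1986.

\bibitem{Elias} P.~Elias. Error-free coding. \emph{Trans. IRE Professional Group on Information Theory}, 4(4), 1954.

\bibitem{Forney} G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{JL} V.~Jog and P.-L. Loh. Information-theoretic bounds for exact recovery in weighted stochastic block models using the Renyi divergence. arXiv:1509.06418, 2015.

\bibitem{Luby} M.~Luby. LT codes. In \emph{FOCS}, 2002.

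\bibitem{BMST} X.~Ma, C.~Liang, K.~Huang, and Q.~Zhuang. Block Markov superposition transmission: Construction of big convolutional codes from short codes. \emph{IEEE Trans. Information Theory}, 61(6), 2015.

\bibitem{MacKay} D.~J.~C. MacKay. Good error-correcting codes based on very sparse matrices. \emph{IEEE Trans. Information Theory}, 45(2), 1999.

\bibitem{Maz} A.~Mazumdar. Capacity of locally recoverable codes. arXiv:1808.10262, 2018.

\bibitem{MCW} A.~Mazumdar, V.~Chandar, and G.~W. Wornell. Update-efficiency and local repairability limits for capacity approaching codes. \emph{IEEE J. Selected Areas in Communications}, 32(5), 2014.

\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. \emph{Electronic J. Probability}, 21, 2016.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SV} S.~Shamai and S.~Verd\'u. The empirical distribution of good codes. \emph{IEEE Trans. Information Theory}, 43(3), 1997.

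\bibitem{Shannon} C.~E. Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1(1), 1957.

\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I and II. \emph{Information and Control}, 10, 1967.

\bibitem{ZZ} A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Annals of Statistics}, 44(5), 2016.

\end{thebibliography}

\end{document}
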